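# The Price of Not Knowing the Identifiability Gap in Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CN-UCB algorithm of Lu, Meisami and Tewari (2021) has regret polylogarithmic in the number $n$ of variables. It must be told a lower bound $\Delta$ on the effect that each ancestor of the reward has on the reward. We determine what this input is worth. On trees it can be removed at only a logarithmic cost. On a proper interval graph of degree four, removing it raises the coefficient of $1/\Delta^2$ from $\log^2 n$ to $\Omega(n)$. The deciding quantity is the size $b$ of the largest block of the graph. For $K$-valued variables with $K\ge5$ and graphs of bounded branching, the frontier of guarantees $\alpha/\Delta^2+\beta\sqrt T$ attainable without knowing $\Delta$ is $\alpha\beta^2=\widetilde\Theta(Kb)$. The lower bound holds on every graph, even if the learner knows the graph and all its mechanisms.

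## 1 Introduction

In a causal bandit problem (Lattimore et al., 2016), a learner repeatedly intervenes on a system, observes its variables and collects a reward. With $n$ variables of $K$ values each, there are $nK$ single-node interventions. A standard bandit algorithm therefore has regret of order $\sqrt{nKT}$ in $T$ rounds.

Lu et al. (2021) showed that one can do much better without knowing the causal graph. Their algorithm, CN-UCB, searches the essential graph for the variable that generates the reward and then runs UCB on that variable. Suppose every edge has causal effect above $\varepsilon$, and every ancestor of the reward can move its mean by $\Delta$. On trees, causal forests and intersection-incomparable graphs, their bound has the form
$$\alpha\max\{\Delta^{-2},\varepsilon^{-2}\}+\beta\sqrt T, \tag{1}$$
where $\beta\approx\sqrt K$ and $\alpha$ is about $K\log^2n$ times a graph factor.

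However, CN-UCB takes $\Delta$ and $\varepsilon$ as inputs. The number $\Delta$ describes the weakest ancestor of a variable that has not yet been found, so it is hard to supply. If the supplied value is too large, the search can stop at the wrong variable and suffer linear regret.

We ask whether (1) can be obtained without these inputs. The answer separates the graph classes that Lu et al. treat alike.

**Our contributions.** The results involve a block size $b$ and a branching number $\rho$, both defined in Section 3. Trees have $b=1$, and 2-connected chordal graphs have $b=n-1$.

1. We prove a lower bound on every graph. For $K\ge5$ and $\alpha\ge K$, a policy that attains (1) without knowing $\Delta$ must have $\alpha(\beta^2+K)=\Omega(Kb)$. Hence the guarantees of Lu et al. for forests and for general graphs cannot be made parameter-free.
2. We give an algorithm, Replay-UCB, that needs neither $\Delta$ nor $\varepsilon$. On trees it matches CN-UCB up to logarithms. On every graph of bounded branching it attains the whole trade-off above. Its dependence on $\rho$ is also optimal in the worst case.
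3. We show that for bounded $K\ge5$ and bounded $\rho$, adaptation inflates (1) by the factor $\widetilde\Theta(b^{1/3})$. To avoid polynomial dependence on $b$ while keeping the $\sqrt T$ term, it is necessary and sufficient to raise the exponent of the gaps from 2 to 4.

The conceptual message is that *confirming the reward's parent can be exponentially more expensive than finding it*.

## 2 Related work

Lu et al. (2021) prove $\Omega(\sqrt{nKT})$ lower bounds for instances that violate their identifiability assumptions. Our instances satisfy the assumptions, and only the value of $\Delta$ is withheld. Their constructions are also paths, on which we show that adaptation is free. Konobeev et al. (2023) dispense with the essential graph and bound the number of nodes that a parent search must visit. Their sample sizes and thresholds are again set from $\Delta$ and $\varepsilon$.

The closest adaptation results concern other unknowns. Bilodeau et al. (2022) and Liu et al. (2024) study whether a designated variable separates the action from the reward, and the latter obtain the Pareto frontier for that question. Shahverdikondori et al. (2025) prove a trade-off for an unknown number of reward parents. Their lower bound is the same on every graph and involves no identifiability gap. We know of no earlier bound on the cost of an unknown $\Delta$.

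Several ingredients are borrowed. Playing an easy instance against a family of hidden alternatives is the usual way to rule out adaptation (Lattimore, 2015; Locatelli and Carpentier, 2018). Separating search from verification appears in Karnin (2016). The identity behind our test is the mediation formula used in front-door adjustment (Pearl, 1995). Our search routine adapts central nodes (Greenewald et al., 2019), clique separators (Choo et al., 2022), the structure of moral DAGs (Choo and Shiragur, 2023) and the randomized source search of Shiragur et al. (2023).

## 3 Preliminaries

### 3.1 Causal Models

A causal model has a DAG $D$ on $n\ge2$ variables with values in $[K]$. Each variable has a *mechanism*, which is its conditional distribution given its parents $\mathrm{Pa}(\cdot)$. The ancestor and descendant sets $\mathrm{An}(u)$ and $\mathrm{De}(u)$ include $u$. We assume that $D$ has at least one edge.

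The essential graph $\mathcal E$ keeps the arrows shared by all DAGs Markov equivalent to $D$ and leaves the other edges undirected. Its *chain components* are the connected components of its undirected part. We use the following facts (Andersson et al., 1997).

- **(E1)** The chain components can be ordered so that every arrow of $\mathcal E$ goes from an earlier one to a later one.
- **(E2)** Each chain component is chordal, and $D$ has no v-structure inside it.
- **(E3)** An outside parent of one vertex of a chain component is a parent of all its vertices.

A *root component* is a chain component with no outside parent. A *block* of a graph is a maximal connected subgraph that has no cut vertex of its own.

**Definition 1 (Block Size).** The number $b$ is the maximum of $|\mathcal B|-1$ over blocks $\mathcal B$ of root components and of $|G|$ over the other chain components $G$.

**Definition 2 (Branching Number).** A child $c$ of $u$ in the same chain component is an *immediate successor* of $u$ if the edge $u\to c$ is the only directed path from $u$ to $c$. Let $h$ be the largest number of immediate successors of a vertex, over all DAGs with essential graph $\mathcal E$. Let $C$ be the number of chain components. We put $\rho=h+C$.

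Immediate successors are pairwise nonadjacent, which gives the following values.

| Essential graph | $b$ | $\rho$ |
|---|---|---|
| Tree of maximum degree $d$ | $1$ | $\le d+1$ |
| 2-connected proper interval graph | $n-1$ | $\le3$ |
| Path whose vertices share two nonadjacent parents (a causal forest) | $n-2$ | $\le5$ |

Our main example is the *square of a path*, in which $X_i$ and $X_j$ are adjacent when $1\le|i-j|\le2$. It belongs to the second row. It is intersection-incomparable, its maximal cliques are triangles, and its junction tree is a path. In general, $\rho$ is at most a constant times the graph factors of Lu et al., maximized over the location of the reward (Appendix B).

### 3.2 Causal Bandit Problems

The actions are $\mathrm{do}()$ and the interventions $\mathrm{do}(u=x)$. After each action the learner sees all variables and a reward. Given the variables, the reward depends only on one unknown variable $X_R$, and its mean is $f(X_R)\in[0,1]$. Under action $a$ it has mean $\mu_a$ and 1-subGaussian noise. We write $\mu_\emptyset$ for $\mu_{\mathrm{do}()}$ and $\mu_{u=x}$ for $\mu_{\mathrm{do}(u=x)}$. The regret is $R_T=\sum_{t\le T}(\max_a\mu_a-\mu_{a_t})$.

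A *$(\Delta,\varepsilon)$-instance* is one that satisfies the three assumptions of Lu et al.

**Assumption 1.** There are no hidden confounders, and the observational law $P$ of the variables is Markov and faithful to $D$.

**Assumption 2 (Causal Effect Identifiability).** Every edge $u\to z$ has values $x,y$ with $|P(z=y\mid\mathrm{do}(u=x))-P(z=y)|>\varepsilon$.

**Assumption 3 (Reward Identifiability).** Every $u\in\mathrm{An}(X_R)$ has a value $x$ with $|\mu_{u=x}-\mu_\emptyset|\ge\Delta$.

Put $\gamma=\min\{\Delta,\varepsilon\}$ and $H=\gamma^{-2}$. Let $g=\max_x|f(x)-\mu_\emptyset|$ be the effect of $X_R$ itself, so that $\Delta\le g\le1$. The notation $\widetilde O$ hides powers of $\log(nKT)$.

**Definition 3 (Achievable Pair).** A policy is *gap-free* if its only inputs are $\mathcal E$, $P$, $K$ and $T$. A pair $(\alpha,\beta)$ of nonnegative numbers is *achievable* on $\mathcal E$ if one gap-free policy has $\mathbb E R_T\le\alpha H+\beta\sqrt T$ for all $T$, all $\Delta,\varepsilon>0$ and all $(\Delta,\varepsilon)$-instances with essential graph $\mathcal E$.

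## 4 Replay-UCB for trees and small blocks

We first state the guarantee.

**Theorem 1 (Regret Guarantee with Unlimited Budget).** On every essential graph, Algorithm 1 with $Q=\infty$ is gap-free and satisfies
$$\mathbb E R_T=\widetilde O\Big(K\rho H+\frac{\rho b}{g}+\sqrt{KT}\Big).$$
The last term may be replaced by $\sum_{x:f(x)<\max f}(\max f-f(x))^{-1}$.

Since $1/g\le H$, the middle term is absorbed whenever $b\le K$. On trees we obtain $\widetilde O(KdH+\sqrt{KT})$, which is the CN-UCB bound up to logarithms.

### 4.1 Description for Replay-UCB

The algorithm works in epochs with a doubling sample size $m$. Let $L=\lceil\log_2(5nKT^2)\rceil$ and $r(m)=2\sqrt{L/m}$.

**Stage 1.** This stage proposes a candidate. A *query* at $u$ asks for $\mathrm{Pa}(u)$ and whether $u\in\mathrm{An}(X_R)$.

**Lemma 1 (Search).** Given correct answers, a randomized procedure finds $X_R$ with at most $\bar q=O(\rho\log^4(2n))$ queries in expectation.

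We take $\bar q$ to be an integer, abort a run after $2\bar q$ queries, and allow $L$ runs. This uses at most $q=2\bar qL$ queries. With correct answers it fails with probability at most $2^{-L}$. If it fails, or if wrong answers leave a step undefined, it returns an arbitrary vertex.

To answer a query, we play $\mathrm{do}()$ and each $\mathrm{do}(u=x)$ for $m$ rounds. We call $u$ an ancestor if some $|\hat\mu_{u=x}-\hat\mu_\emptyset|$ exceeds $2r(m)$. We call a neighbor $z$ a child if some $|\hat P(z=y\mid\mathrm{do}(u=x))-P(z=y)|$ exceeds $r(m)$, and a parent otherwise.

The answers are reliable once $m\ge256LH$. A learner who knew $H$ would use this sample size once and then run UCB, for regret $\widetilde O(K\rho H+\sqrt{KT})$. A gap-free learner needs another way to decide when to stop.

**Stage 2.** This stage checks the candidate $v$. To *replay* an action $a$ at $u$, we play $a$, read the value $y$ of $u$, play $\mathrm{do}(u=y)$ and record the second reward. The difference between the mean replays of $\mathrm{do}(v=x)$ and $\mathrm{do}()$ is
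$$\theta_u=\sum_y\big[P(u=y\mid\mathrm{do}(v=x))-P(u=y)\big]\,\mu_{u=y}.$$
Let $\Phi(v)$ be the set of vertices $u\ne v$ that lie in a non-root component or share a block of a root component with $v$.

**Lemma 2 (Replay).** We have $|\Phi(v)|\le\rho b$. If $v=X_R$, then $\theta_u=0$ for every $u\ne v$. If $v\neq X_R$ and $\mu_{v=x}\ne\mu_\emptyset$, then $\theta_u=\mu_{v=x}-\mu_\emptyset$ for some $u\in\Phi(v)$.

A wrong candidate is thus exposed by a signal whose size has already been measured. This is why the check does not need $\Delta$.

**Stage 3.** Once a candidate is accepted, we run UCB on its $K$ values.

> **Algorithm 1: Replay-UCB.** Input: $\mathcal E,P,K,T$ and a budget $Q\in(0,\infty]$.
>
> For $m=1,2,4,\dots$, put $N=(q+1)(K+1)m$ and run the following epoch.
>
> 1. Run the search with $m$ samples per action in each query. Let $v$ be its output.
> 2. Query $v$ again. Let $\hat g=\max_x|\hat\mu_{v=x}-\hat\mu_\emptyset|$, and let $x$ attain the maximum. If $\hat g\le4r(m)$, start the next epoch.
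> 3. Put $m'=\lceil300L/\hat g^2\rceil$.
>    - (a) If $4\rho bm'\le N$, estimate $\theta_u$ for every $u\in\Phi(v)$ from $m'$ replays of each of the two actions. Accept $v$ if all $|\hat\theta_u|\le\hat g/4$.
>    - (b) If $4\rho bm'>N$, accept $v$ if $N\hat g\ge Q$.
> 4. If $v$ is accepted, run UCB on $\{\mathrm{do}(v=k):k\in[K]\}$ until round $T$.

## 5 Extension of Replay-UCB to graphs with large blocks

For large $b$, checking a candidate costs much more than finding it. A finite budget $Q$ lets the algorithm skip the check once its estimated exploration regret $N\hat g$ reaches $Q$.

**Theorem 2 (Regret Guarantee with Finite Budget).** Let $\beta\ge\sqrt K$. On every essential graph, Algorithm 1 with $Q=\beta\sqrt T$ satisfies
$$\mathbb E R_T=\widetilde O\Big(K\rho H+\beta\sqrt T+\frac{K\rho H\,\min\{\rho b,\ K\rho H\}}{\beta^2}\Big).$$
Together with Theorem 1, this gives gap-free regret $\widetilde O(\alpha H+\beta\sqrt T)$ whenever
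$$\alpha\ge K\rho,\qquad\beta\ge\sqrt K,\qquad\alpha(\beta^2+K\rho)\ge K\rho^2b. \tag{2}$$

The first two conditions in (2) ask for no more than the known-gap bound. The third is the price of adaptation, and we show next that it must be paid.

## 6 Lower bounds

Throughout this section $K\ge5$, except in Proposition 1. The bounds hold even if the policy is also given $D$, all mechanisms and $\varepsilon$.

**Theorem 3 (Lower Bound on Every Graph).** Let $D$ be any DAG with at least one edge, and let $0<\Delta\le g\le1/2$. There are a $(g,1/2)$-instance $\nu_0$ and a finite family of $(\Delta,1/2)$-instances, all on $D$ and with the same mechanisms, with the following property. For every policy and every $T$, some member $\nu_1$ of the family satisfies
$$\mathcal R_0+\mathcal R_1\ge\frac{gT}{4}\,e^{-\mathcal R_0/\Lambda},\qquad\Lambda=\min\Big\{\frac{b}{2g},\ \frac{2g(K-4)}{\Delta^2}\Big\},$$
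where $\mathcal R_i$ is the expected regret on $\nu_i$. In $\nu_0$ the effect of $X_R$ is exactly $g$.

For example, take $g=1/2$. A policy with regret at most $\min\{b,(K-4)/\Delta^2,T/44\}$ on the easy instance $\nu_0$ has regret at least $T/44$ on $\nu_1$.

The construction is easiest to see on the square of a path. A *strong* value set at $X_1$ spreads through the whole graph. Set anywhere else it does not spread, because later variables adopt it only when two parents hold it. A *weak* value spreads from every later variable, but changes the reward by only $\Delta$.

The learner quickly sees that the strong value at $X_1$ pays. Yet $X_R$ may be a later variable with a still better value. To exclude this, the learner must either test the later variables one at a time or measure the weak effects.

**Theorem 4 (Adaptation Frontier).**

1. On every essential graph, each achievable pair with $\alpha\ge K$ satisfies $\alpha(\beta^2+K)\ge Kb/720$.
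2. For all integers $b\ge1$ and $\rho\ge2$, there is an essential graph with these parameters on which each achievable pair with $\alpha\ge K\rho$ satisfies $\alpha(\beta^2+K\rho)\ge K\rho^2b/2880$.

The proof uses a single horizon, polynomial in $\alpha$ and $\beta$. Allowing powers of $\log T$ in the guarantee therefore changes these bounds only by logarithmic factors.

Part 1 matches (2) on every graph with polylogarithmic $\rho$. Part 2 matches it in the worst case for every $\rho$. For the last two rows of the table in Section 3, with $K$ fixed, keeping $\beta=\widetilde O(1)$ forces $\alpha=\widetilde\Omega(n)$.

**Corollary 1 (Exponent of the Gap).** Let $K$ and $\rho$ be bounded, let $b\ge4$ and let $2\le p\le4$. Up to logarithmic factors, the least $B\ge1$ for which a gap-free policy guarantees $\mathbb E R_T\le B(\gamma^{-p}+\sqrt T)$ is $b^{(4-p)/6}$.

Lu et al. also ask about instance-dependent regret. The same construction shows that the term $b/g$ in Theorem 1 is needed there.

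**Corollary 2 (Logarithmic Regret).** If a gap-free policy has $\mathbb E R_T\le T^{o(1)}$ on every instance with essential graph $\mathcal E$, then on $\nu_0$,
$$\liminf_{T\to\infty}\frac{\mathbb E R_T}{\log T}\ge\frac b{2g}.$$

With known gaps, Lemma 1 followed by UCB achieves the coefficient $O(K\rho\log^4(2n)/g^2)$ on the same instance.

Finally, some condition on $K$ is necessary.

**Proposition 1 (Binary Variables).** For $K=2$, a gap-free policy has $\mathbb E R_T=\widetilde O(\rho H)$ on every essential graph.

## 7 Discussion

Of the three regret guarantees of Lu et al., only the one for trees survives when $\Delta$ is unknown. In a tree, the whole effect of an ancestor passes through one of its neighbors, where it can be reproduced. In a large block, the effect can bypass every single vertex, so a candidate with a strong effect may still be wrong.

Some questions remain open. For an individual graph with large branching number, our bounds can differ by a factor of order $\rho^2$. The alphabet sizes $K=3$ and $K=4$ are not covered by the lower bound. We have not optimized logarithmic factors. It would also be natural to allow interventions on several variables, where small separators might play the role of cut vertices.

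## A Proof for Theorems

We use the following standard fact repeatedly.

**Lemma 3.** Every nonempty connected subset $U$ of a chain component has a unique vertex with no parent in $U$. This vertex, the *root* of $U$, reaches all of $U$ by directed paths inside $U$.

*Proof.* Take a vertex $z_0$ with no parent in $U$, and a shortest undirected path $z_0,\dots,z_k$ in $U$ to any other vertex. The first edge leaves $z_0$. The vertices $z_{i-1}$ and $z_{i+1}$ are nonadjacent, so by (E2), $z_{i-1}\to z_i$ forces $z_i\to z_{i+1}$. Thus $z_0$ reaches every vertex, which also gives uniqueness. ∎

### A.1 Proof for Lemma 2

*Size.* Suppose $v$ lies in a root component $G$ with $|G|\ge2$. The blocks containing $v$ correspond to the components of $G-v$. By (E2), at most one of these components contains a parent of $v$. In each of the others, the root has $v$ as its only parent by Lemma 3, so it is an immediate successor of $v$. Hence $v$ lies in at most $h+1$ blocks. There are at most $C-1$ non-root components. For every $v$ we therefore have $|\Phi(v)|\le(h+1)b+(C-1)b=\rho b$.

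*The case $v=X_R$.* If $u\notin\mathrm{De}(v)$, intervening on $v$ does not change the law of $u$. If $u$ is a proper descendant of $v$, then $\mu_{u=y}=\mu_\emptyset$ for all $y$. Either way $\theta_u=0$.

*The case $v\ne X_R$.* Since $\mu_{v=x}\ne\mu_\emptyset$, the vertex $v$ is an ancestor of $X_R$. It suffices to find $u\in\Phi(v)$ with
$$\mu_a=\sum_yP(u=y\mid a)\,\mu_{u=y}\qquad\text{for }a\in\{\mathrm{do}(),\mathrm{do}(v=x)\}. \tag{3}$$
If $X_R\in\Phi(v)$, take $u=X_R$.

Otherwise $X_R$ lies in a root component $G$. Its ancestor $v$ lies in $G$ too, and the two share no block. So some cut vertex $u\notin\{v,X_R\}$ shares a block with $v$ and separates $v$ from $X_R$. Let $J$ be the component of $G-u$ that contains $X_R$.

A directed path from $v$ to $X_R$ enters $u$ from a vertex outside $J$. An edge from $J$ into $u$ would then create a v-structure, so no vertex of $J$ is an ancestor of $u$. Moreover, all parents of vertices of $J$ lie in $J\cup\{u\}$. Under either action $a$, the conditional law of $J$ given $u=y$ is thus the product of the mechanisms of $J$ with $u$ set to $y$. This is also the law of $J$ under $\mathrm{do}(u=y)$, which proves (3). ∎

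### A.2 Proof for Theorems 1 and 2

**The good event.** Given the history at the start of its batch, each estimate is an average of i.i.d. variables with subGaussian variance proxy at most 2. This includes replays, since a replay is a $[0,1]$-valued variable plus conditionally 1-subGaussian noise. An average of $k$ such terms deviates from its mean by more than $r(k)$ with probability at most $2e^{-L}$.

At most $T$ batches and $T$ epochs begin, and each batch gives at most $nK+1$ averages. Let $E$ be the event that every average is within its radius and that, in every epoch, the search would succeed with its random choices if its answers were correct. Then
$$\Pr(E^c)\le2T(nK+1)e^{-L}+T2^{-L}\le1/T.$$
So $E^c$ contributes at most 1 to the expected regret. Assume $E$ from now on.

**Step 3(a) accepts exactly when $v=X_R$.** If step 3 is reached, then
$$|\mu_{v=x}-\mu_\emptyset|\ge\hat g-2r(m)>\hat g/2.$$
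In particular $\hat g<2$, so $m'\le304L/\hat g^2$. Each $\hat\theta_u$ has error at most $2r(m')<\hat g/4$. The claim follows from Lemma 2.

**Accurate epochs.** Put
$$N_0=256(q+1)(K+1)LH=\widetilde O(K\rho H).$$
Call an epoch *accurate* if $N\ge N_0$, or equivalently $r(m)\le\gamma/8$. In such an epoch, a non-ancestor of $X_R$ has all empirical reward differences at most $2r(m)$, while an ancestor has one of at least $6r(m)$. A parent of the queried vertex has all empirical probability differences at most $r(m)$, while a child has one above $7r(m)$.

All answers are therefore correct, and $v=X_R$. Also $\hat g\ge g-2r(m)\ge3g/4>4r(m)$, so step 3 is reached. It accepts if $N\ge4\rho bm'$ or $N\hat g\ge Q$. In particular, it accepts if
$$N\ge N_1:=\min\Big\{\frac{4Q}{3g},\ \frac{2200\,\rho bL}{g^2}\Big\}.$$

**Regret before acceptance.** Steps 1 to 3 take at most $2N$ rounds, and $N$ doubles from a value below $N_0$. So at most $8\max\{N_0,N_1\}$ rounds precede acceptance. Every $\mu_a$ is an average of values of $f$, so each round has regret at most $2g$. The total is
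$$O\big(N_0+\min\{Q,\ \rho bL/g\}\big). \tag{4}$$

**Regret after acceptance.** Suppose $v=X_R$. The actions on $v$ then include an optimal one. On fresh samples, UCB has expected regret $O(K+\sqrt{KTL})$, and also $O(K+L\sum_{x:f(x)<\max f}(\max f-f(x))^{-1})$ (Lattimore and Szepesvári, 2020, Theorems 7.1 and 7.2). When $Q=\infty$, only step 3(a) can accept, so this and (4) prove Theorem 1.

Now let $Q=\beta\sqrt T$, and suppose a vertex $v\ne X_R$ is accepted. This can happen only in step 3(b) of an inaccurate epoch. Then
$$Q\le N\hat g,\qquad N<N_0,\qquad N\hat g^2<4\rho bm'\hat g^2\le1216\,\rho bL.$$
Using $\hat g<2$ as well, we obtain
$$\beta^2T=Q^2\le N\cdot N\hat g^2\le N_0\min\{1216\,\rho bL,\ 4N_0\}.$$
The regret is at most $T$, so it is bounded by the last term of Theorem 2.

Finally, assume (2). If $\beta^2\ge K\rho$, then $K\rho^2b/\beta^2\le2\alpha$, and the bound just proved applies. Otherwise $\rho b\le2\alpha$, and Theorem 1 applies. ∎

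### A.3 Proof for Theorem 3

We prove a more general statement, which Theorem 4 also needs.

**Lemma 4.** Let $v$ be a vertex of $D$, let $Z$ be a nonempty set of proper descendants of $v$, and let $\ell\ge1$. Suppose that

- (a) every $z\in Z$ is a child of $v$ or has two parents in $Z$;
- (b) every vertex outside $\mathrm{An}(v)$ has at most $|Z|/\ell$ descendants in $Z$.

Then the conclusion of Theorem 3 holds with
$$\Lambda=\min\Big\{\frac{|Z|}{2g},\ \frac{2g\ell(K-4)}{\Delta^2}\Big\}.$$

*Proof.* Put $A=\mathrm{An}(v)$ and $K'=K-4$. The $K$ values are two idle values $0$ and $1$, a strong value $\mathsf s$, a jackpot value $\mathsf j$, and weak values $\mathsf w_1,\dots,\mathsf w_{K'}$.

**Mechanisms.** Fix binary mechanisms on $D$ whose joint law is faithful to $D$. Almost every choice has this property (Meek, 1995). Each variable follows the first applicable rule below.

1. If a parent in $A$ equals $\mathsf s$, or two parents equal $\mathsf s$, it takes the value $\mathsf s$.
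2. If a parent outside $A$ has a weak value, it takes the weak value of least index among such parents.
3. Otherwise it follows its binary mechanism, reading non-idle parents as $0$.

Induction along a topological order gives the following outcomes.

- Under $\mathrm{do}(u=\mathsf s)$ with $u\in A$, the vertex $v$ and all children of $u$ equal $\mathsf s$. By (a), so does every vertex of $Z$. Call the set of these actions $\mathcal A^*$.
- Under $\mathrm{do}(u=\mathsf w_k)$ with $u\notin A$, every descendant of $u$ equals $\mathsf w_k$, and all other variables are idle. Here we use that no descendant of $u$ lies in $A$.
- Under every other action, all variables not intervened on are idle.

The observational law is the faithful binary law, so Assumption 1 holds. By the first two outcomes, every edge has an intervention on its tail that moves a probability at its head from 0 to 1. So Assumption 2 holds with $\varepsilon=1/2$.

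**Bandit instances.** Rewards are Gaussian with variance 1, and $f$ is zero except where stated.

- In $\nu_0$, we set $X_R=v$ and $f(\mathsf s)=g$.
- In $\nu_{z,k}$, for $z\in Z$ and $k\in[K']$, we set $X_R=z$, $f(\mathsf s)=g$, $f(\mathsf j)=2g$ and $f(\mathsf w_k)=\Delta$.

In all of these, $\mu_\emptyset=0$ and $\mu_{u=\mathsf s}=g$ for every $u\in A$. In $\nu_{z,k}$, every ancestor $u\notin A$ of $z$ has $\mu_{u=\mathsf w_k}=\Delta$. So Assumption 3 holds with the stated gaps.

In $\nu_0$, the actions in $\mathcal A^*$ have mean $g$ and all others have mean 0. The expected number of rounds spent outside $\mathcal A^*$ is therefore $\mathcal R_0/g$.

**Divergence.** Under any fixed action, the variables have the same law in all instances, and the reward is $N(\mu_a,1)$ independently of them. The means in $\nu_0$ and $\nu_{z,k}$ differ only as follows:

- by $g$ at $\mathrm{do}(z=\mathsf s)$;
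- by $2g$ at $\mathrm{do}(z=\mathsf j)$;
- by $\Delta$ at $\mathrm{do}(u=\mathsf w_k)$ for $u\in\mathrm{An}(z)\setminus A$.

Draw $(z,k)$ uniformly. An action in $\mathcal A^*$ has one-round divergence zero. By (b), every other action has average one-round divergence at most
$$\max\Big\{\frac{2g^2}{|Z|},\ \frac{\Delta^2}{2\ell K'}\Big\}=\frac g\Lambda.$$
The policy receives the same inputs in all instances. By the chain rule, the divergence between the laws of the full history is at most $\mathcal R_0/\Lambda$ on average. Choose $\nu_1=\nu_{z,k}$ with $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\mathcal R_0/\Lambda$.

**Regret.** Let $F$ be the event that at least $T/2$ rounds are spent outside $\mathcal A^*$. In $\nu_1$ the best mean is $2g$, while the actions in $\mathcal A^*$ have mean $g$. Hence
$$\mathcal R_0+\mathcal R_1\ge\frac{gT}2\big(\mathbb P_0(F)+\mathbb P_1(F^c)\big)\ge\frac{gT}4e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)}.$$
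The last step is the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2). ∎

Condition (b) always holds with $\ell=1$. To prove Theorem 3, it remains to satisfy (a) with $|Z|=b$.

If $b$ is the size of a non-root component, let $Z$ be that component and let $v$ be an outside parent. Then (a) follows from (E3).

Otherwise take a block $\mathcal B$ with $b+1$ vertices. Let $v$ be its root and put $Z=\mathcal B\setminus\{v\}$. Suppose $z\in Z$ is not a child of $v$. By Lemma 3 it has a parent $p\in Z$. The set $\mathcal B\setminus\{p\}$ is connected and has root $v$, so Lemma 3 gives $z$ a second parent in $Z$. ∎

### A.4 Proof for Theorem 4

Let $v,Z,\ell$ satisfy the conditions of Lemma 4, and let $(\alpha,\beta)$ be achievable with $\alpha\ge\ell K$. We claim that
$$\alpha(\beta^2+\ell K)\ge\ell K|Z|/720. \tag{5}$$

Put $a=\alpha/(\ell K')\ge1$, and choose
$$\sqrt T=\big\lceil132a\beta+23\sqrt{a\alpha}\,\big\rceil,\qquad y=4\alpha+\beta\sqrt T,\qquad g=\tfrac12,\qquad\Delta^2=\frac{\ell K'}{y}\le\tfrac14.$$
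This choice gives $264a\alpha\le T/2$ and $66a\beta\sqrt T\le T/2$. Hence $66ay\le T$.

By achievability, $\mathcal R_0\le y\le ay$ and $\mathcal R_1\le ay+\beta\sqrt T\le2ay$. If $y\le|Z|$, then $\Lambda=y$, and Lemma 4 gives $3ay\ge T/(8e)$. This contradicts $66ay\le T$, because $24e<66$. Therefore
$$|Z|<y\le4\alpha+132a\beta^2+24\beta\sqrt{a\alpha}\le144(\alpha+a\beta^2).$$
Since $K'\ge K/5$, we have $a\le5\alpha/(\ell K)$, and (5) follows.

Part 1 is the case $\ell=1$ and $|Z|=b$.

For part 2, put $\ell=\rho-1$ and glue $\ell$ cliques of size $b+1$ at one vertex $v$. This connected chordal graph is an essential graph with block size $b$, $C=1$ and $h=\ell$. Orient each clique acyclically with $v$ first, and let $Z$ consist of all other vertices. Conditions (a) and (b) hold with $|Z|=\ell b$. Now apply (5) and use $\rho/2\le\ell\le\rho$. ∎

### A.5 Proof for Corollaries 1 and 2

*Corollary 1.* For the upper bound, put $B=b^{(4-p)/6}$ and use $\beta=B\sqrt K$ in Theorem 2. Its last term is controlled by
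$$H\min\{b,H\}/B^2\le H^{p/2}b^{2-p/2}/B^2=B\gamma^{-p}.$$

For the lower bound, we may assume $B\le b/17$. Apply Theorem 3 with $g=1/2$, $\Delta=b^{-1/2}$ and $\sqrt T=\lfloor b/(17B)\rfloor\ge b/(34B)$. Then $\Lambda=b$ and $\mathcal R_0\le B(16+\sqrt T)\le b$. It follows that
$$\frac{b^2}{8e(34B)^2}\le\frac T{8e}\le\mathcal R_0+\mathcal R_1\le2b+Bb^{p/2}\le3Bb^{p/2}.$$
Thus $B^3=\Omega(b^{2-p/2})$. ∎

*Corollary 2.* Fix $\Delta\le g$ small enough that $\Lambda=b/(2g)$. The family in Theorem 3 is finite and does not depend on $T$, so $\mathcal R_0+\mathcal R_1\le T^{o(1)}$. Taking logarithms gives $\mathcal R_0\ge(1-o(1))\Lambda\log T$. ∎

### A.6 Proof for Proposition 1

In each epoch, run the search and query its output $v$ again. If $|\hat\mu_{v=1}-\hat\mu_{v=2}|\le4r(m)$, start the next epoch. Otherwise play the empirically better action $a$ repeatedly.

During these repetitions, keep for each variable $u$ the average rewards over the rounds with $u=1$ and with $u=2$. Let their counts be $k_1$ and $k_2$. Start the next epoch as soon as, for some $u$, the two averages differ by more than $r(k_1)+r(k_2)$. After doubling $L$, the good event of Section A.2 can include all these averages at all counts.

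Put $\delta=|f(1)-f(2)|\ge\Delta$. In an accurate epoch, $v=X_R$, the test on $v$ passes, and $a$ is optimal. All conditional mean rewards under $a$ are then equal, so the epoch never ends. The searches up to that point cost $\widetilde O(\rho H)$.

Consider the repetitions in an inaccurate epoch. Let $p$ be the probability under $a$ that $X_R$ takes its worse value. Each round costs $p\delta$, so we may assume $p>0$. The test on $v$ gives
$$(1-p)\delta=\mu_a-\min f>2r(m)>\gamma/4.$$
The epoch ends once each value of $X_R$ has appeared $k=\lceil65L/\delta^2\rceil$ times, since both radii are then below $\delta/4$. This takes at most $k/p+k/(1-p)$ rounds in expectation. The resulting regret is at most $k\delta/(1-p)=O(L/\gamma)$. There are $O(L)$ epochs, which completes the proof. ∎

## B Algorithms

### B.1 The search procedure and proof for Lemma 1

A *region* is a nonempty connected subset of a chain component that contains every directed path between two of its members. By (E1), each chain component is a region. For a region $U$ and a vertex $u\in U$, put $U_u=U\cap\mathrm{De}(u)$. We need three properties.

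1. *The set $U_u$ is the connected component of $u$ in $U\setminus\mathrm{Pa}(u)$, so a query at $u$ reveals it.* The vertex $u$ is the root of that component and reaches all of it. Conversely, a directed path from $u$ to a vertex of $U$ stays in $U$ and avoids $\mathrm{Pa}(u)$.
2. *The set $U\setminus U_u$ is empty if $u$ is the root of $U$, and is a region otherwise.* A directed path ending outside $\mathrm{De}(u)$ avoids $\mathrm{De}(u)$. Applied to paths from the root, this gives connectivity. Applied to paths between members, it gives the remaining condition.
3. *The components of $U_u\setminus\{u\}$ are regions, and there are at most $h$ of them.* A directed path between two members of a component stays in $U_u\setminus\{u\}$, and hence in that component. Likewise, a directed path from $u$ to the root of a component lies in that component after its first vertex, so it is a single edge. These roots are thus immediate successors of $u$.

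**The descent loop.** Every chordal graph on $k$ vertices has a nonempty clique whose removal leaves components of size at most $k/2$ (Gilbert et al., 1984). The loop maintains a region $U$ and a clique $S$, initially empty. Whenever $S\cap U=\emptyset$, it replaces $S$ by such a clique of $U$. Each step queries a uniformly random $u\in S\cap U$. It then stops, or moves to $U\setminus U_u$, or moves to a component of $U_u\setminus\{u\}$.

The DAG orders $S$ linearly. The first move deletes $u$ and all later vertices of $S$, and the second deletes $u$ and all earlier ones. With probability at least $1/2$, either move leaves at most three quarters of $S\cap U$. Each clique therefore lasts $O(\log 2n)$ steps in expectation. When it is exhausted, $U$ is connected and avoids $S$, so its size has at least halved. The loop takes $O(\log^2 2n)$ steps in expectation.

**Finding the root of a region.** Run the loop, stopping when $U_u=U$ and otherwise moving to $U\setminus U_u$.

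**Finding $X_R$.** Visit the chain components in the reverse of the order in (E1). Find and query the root of each. The first root that is an ancestor of $X_R$ belongs to the component of $X_R$, because later components contain no ancestor. Run the loop on that component with the following rule.

- If $u\notin\mathrm{An}(X_R)$, move to $U\setminus U_u$.
- Otherwise find and query the root of each component of $U_u\setminus\{u\}$. If one of these roots is an ancestor of $X_R$, move to its component. If none is, return $u$.

The vertex $X_R$ always remains in $U$. In the second case, a component contains $X_R$ exactly when its root is an ancestor of $X_R$, by Lemma 3 and the path argument in property 3. So the output is correct. The expected number of queries is $O(C\log^22n+h\log^42n)$. ∎

### B.2 Comparison with the graph factors of Lu et al.

For a causal forest whose components have maximum degree $d$, we have $\rho\le d+C$.

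Now let $G$ be a chain component with an intersection-incomparable junction tree of maximum degree $d'$. This means that the separators of adjacent tree edges are never nested. We show that every $u\in G$ has at most $d'+1$ immediate successors.

The set $S=\{u\}\cup(\mathrm{Pa}(u)\cap G)$ is a clique by (E2). By property 1 and Lemma 3, each immediate successor of $u$ is the root of its own component of $G-S$. Choose a maximal clique $M\supseteq S$.

Consider a junction-tree edge not incident to $M$. If its separator were contained in $M$, it would also be contained in the separator of the next edge toward $M$, contradicting incomparability. Hence, in each branch at $M$, the vertices outside $M$ form a connected set. Since $M\setminus S$ is a clique, $G-S$ has at most $d'+1$ components.
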